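# An elementary proof of the Dette–Neumeyer limit theorem in nonparametric analysis of covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette and Neumeyer test the equality of $k$ regression curves by comparing the residual variance of a pooled kernel fit with those of the individual fits. Their main theorem gives normal limits under the null hypothesis and under fixed alternatives. We give a short proof for all $k$ which uses only Taylor's formula, a bound for Riemann sums and Lyapunov's theorem. To their assumptions we add three that the original proof uses tacitly: a finite fourth moment, a kernel of bounded variation, and denominators bounded away from zero. Kernels of order two need no boundary correction. For higher orders we require boundary kernels or $Nh^{11/2}\to0$, where $N$ is the sample size and $h$ the bandwidth. The constants are the original ones if the kernel is symmetric and the variance functions are of bounded variation or Hölder continuous of order $1/4$; otherwise two of them are adjusted. We show that the original statement can fail without any one of the conditions on boundary, symmetry and variance functions.

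AMS Classification: Primary 62G10; secondary 62G20, 60F05

Keywords and Phrases: Comparison of regression curves, variance estimation, quadratic forms, blocking, boundary effects.

## 1 Introduction

The comparison of $k\ge2$ independent groups in the presence of a covariate leads to the model

$$Y_{ij}=g_i(t_{ij})+\sigma_i(t_{ij})\varepsilon_{ij},\qquad i=1,\dots,k;\ j=1,\dots,n_i, \tag{1.1}$$

with design points $t_{ij}\in[0,1]$, and to the hypothesis

$$H_0:\ g_1=\dots=g_k. \tag{1.2}$$

Early tests for (1.2) mostly assumed equal designs or homoscedastic errors [see e.g. Hall and Hart (1990) or Young and Bowman (1995)]. Dette and Neumeyer (2001) removed both restrictions by comparing variance estimators of the type studied by Hall and Marron (1990). A weighted version of their test is due to Munk, Neumeyer and Scholz (2007), and later developments are reviewed by Sun and Dubey (2026).

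The main result of Dette and Neumeyer (2001) is their Theorem 2.1. The only proof known to us is the original one, which is written out for $k=2$. It expands the expectation of the statistic, splits the centred statistic into seven sums, and computes their variances and covariances in five lemmas. It then verifies the conditions of de Jong's (1987) theorem on quadratic forms, using an eigenvalue bound.

The present proof rests on three observations.

1. The pooled sample can be treated as one more sample. One calculation for one smoother then gives all entries of the matrix of the statistic, and this yields both the noise part of the centring and the null variance for every $k$.
2. If $[0,1]$ is cut into pieces of length about $h^{3/4}$, the random quadratic form becomes, up to a negligible error, a sum of independent variables. For this length Lyapunov's condition follows by merely counting terms. No limit theorem for quadratic forms, martingales or dependent variables is needed.
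3. The pooled fit is a weighted mean of the individual fits. As in the classical analysis of variance, this makes cross terms negligible, both at the boundary and under alternatives.

The tools are classical. Writing such statistics as quadratic forms is standard [see Young and Bowman (1995)], and the separation of bias, linear, diagonal and off-diagonal terms is already in Dette and Neumeyer (2001). The bound for Riemann sums is a version of Koksma's (1942) inequality. Blocking goes back to Bernstein (1927) and Hoeffding and Robbins (1948). Related reductions to independent pieces have been applied to density estimators after Poissonization [see Rosenblatt (1975) or Beirlant and Mason (1995)].

Read literally, the original theorem is not true in all cases, and no proof can avoid some provisos. Section 2 states the theorem and lists every difference from the original formulation. The proof is given in Sections 3.1–3.3, and Section 3.4 contains the counterexamples. Numbers and assumptions quoted from Dette and Neumeyer (2001) refer to the version of July 24, 2000; we have not compared the assumptions of the journal version.

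## 2 The limit theorem for the difference of variance estimators

### 2.1 Assumptions and main result

The errors in (1.1) are i.i.d. with mean $0$, variance $1$ and finite fourth moment, and the functions $\sigma_i^2$ are continuous. With $N=n_1+\dots+n_k$ we suppose that

$$\frac{n_i}{N}=\kappa_i+O\Big(\frac1N\Big),\qquad \int_0^{t_{ij}}r_i(t)\,dt=\frac j{n_i},\qquad g_i,\,r_i\in C^{(r)}[0,1], \tag{2.1}$$

where $\kappa_i\in(0,1)$, the $r_i$ are positive densities and $r\ge2$. The kernel $K$ has bounded variation, vanishes outside $[-1,1]$ and is of order $r$, that is

$$\int K=1,\qquad \int x^jK(x)\,dx=0\quad(1\le j<r),\qquad k_r:=\frac{(-1)^r}{r!}\int x^rK(x)\,dx. \tag{2.2}$$

The bandwidth satisfies

$$Nh^2\to\infty,\qquad h=O(N^{-2/(4r+1)}). \tag{2.3}$$

The Nadaraya–Watson estimator uses the weights $w(t,s)=K((t-s)/h)$. To include boundary kernels, we admit any function $w=w_h$ on $[0,1]^2$ which has this form for $t\in[h,1-h]$, vanishes for $|t-s|>h$, and satisfies

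$$\|w(t,\cdot)\|+\|w(\cdot,s)\|\le C,\qquad \mu(t):=\frac1h\int_0^1w(t,s)\,ds\ge\frac1C \tag{2.4}$$

with $C$ independent of $h,s,t$. Here $\|\phi\|$ is the supremum of $|\phi|$ plus the total variation of $\phi$ on $[0,1]$. For unmodified weights, (2.4) only says that $\int_{-1}^xK$ and $\int_{-x}^1K$ are positive for $0\le x\le 1$. This holds for every nonnegative kernel.

We assume one of the following two conditions:

- **(B1)** $Nh^{11/2}\to0$;
- **(B2)** $\int_0^1w(t,s)(s-t)^j\,ds=0$ for $1\le j<r$ and all $t\in[0,1]$.

For $r=2$, condition (B1) follows from (2.3) and is no restriction. Condition (B2) describes boundary kernels [see Gasser, Müller and Mammitzsch (1985)].

The estimators and the test statistic are

$$\hat g_i(t)=\frac{\sum_jw(t,t_{ij})Y_{ij}}{\sum_jw(t,t_{ij})},\qquad \hat g(t)=\frac{\sum_{i,j}w(t,t_{ij})Y_{ij}}{\sum_{i,j}w(t,t_{ij})},$$

$$T_N=\frac1N\sum_{i,j}\{Y_{ij}-\hat g(t_{ij})\}^2-\frac1N\sum_{i,j}\{Y_{ij}-\hat g_i(t_{ij})\}^2 .$$

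Put $f_i=\kappa_ir_i$, $f_0=f_1+\dots+f_k$ and

$$L(x)=K(x)+K(-x)-\int K(v)K(v+x)\,dv .$$

Thus $L(0)=2K(0)-\int K^2$, and $L=2K-K*K$ if $K$ is symmetric.

**Theorem 2.1.** *Let the assumptions of this subsection hold, including (B1) or (B2).*

*(i) Under $H_0$,*

$$N\sqrt h\,\Big(T_N-Bh^{2r}-\frac{D_N}{Nh}\Big)\xrightarrow{\mathcal D}\mathcal N(0,\beta^2),$$

*where, with $\theta_l=(g_1f_l)^{(r)}-g_1f_l^{(r)}$,*

$$B=k_r^2\int_0^1\Big(\frac{\theta_0^2}{f_0}-\sum_{i=1}^k\frac{\theta_i^2}{f_i}\Big),\qquad D_N=\frac{L(0)}N\sum_{i,j}\sigma_i^2(t_{ij})\Big(\frac1{f_i}-\frac1{f_0}\Big)(t_{ij}),$$

$$\beta^2=2\int L^2\cdot\Big\{\sum_{i=1}^k\int_0^1\sigma_i^4\Big(1-\frac{f_i}{f_0}\Big)^2+\sum_{i\ne j}\int_0^1\sigma_i^2\sigma_j^2\frac{f_if_j}{f_0^2}\Big\}.$$

*If each $\sigma_i^2$ has bounded variation or is Hölder continuous of order $1/4$, then $D_N$ may be replaced by its limit*

$$D=L(0)\sum_{i=1}^k\int_0^1\sigma_i^2\Big(1-\frac{f_i}{f_0}\Big).$$

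*(ii) Under a fixed alternative, $\sqrt N\,(T_N-M^2)\xrightarrow{\mathcal D}\mathcal N(0,\gamma^2)$, where*

$$M^2=\sum_{i<j}\int_0^1(g_i-g_j)^2\frac{f_if_j}{f_0},\qquad \gamma^2=4\sum_{i=1}^k\int_0^1\Big(\sum_{j\ne i}(g_i-g_j)\frac{f_j}{f_0}\Big)^2\sigma_i^2f_i .$$

### 2.2 Relation to the original statement

**Remark 2.2.** In the notation of Dette and Neumeyer (2001), $T_N=T_N^{(1)}$ and $f_0=\bar R$. The constants $B,D,M^2,\gamma^2$ and, for symmetric $K$, $\beta^2$ are those in their formulas (2.10)–(2.13), and the range (2.3) of bandwidths is theirs.

Three of our assumptions are not listed by them but enter their proof. The fourth moment is used in their Lemma 4.2. Bounded variation of $K$ and the lower bound in (2.4) justify the replacement of sums by integrals, with error $O(1/(Nh))$, in their (4.11).

**Remark 2.3.** The remaining three differences are corrections, as Section 3.4 shows.

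(a) The original variance contains $\int(2K-K*K)^2$ in place of $\int L^2$. The two agree only if $K$ is symmetric almost everywhere.

(b) For variance functions that are merely continuous, part (i) can fail with $D$ in place of $D_N$.

(c) For $r\ge3$ and unmodified weights, both parts can fail if (B1) is omitted.

## 3 Appendix: Proofs

### 3.1 Preliminaries

All remainder terms are uniform in the arguments and indices involved. We constantly use that (2.3) gives $1/(Nh)=o(h)$ and $Nh^{2r+1/2}=O(1)$.

The only limit theorem needed is Lyapunov's. If, for each $N$, the variables $Z_\nu$ are independent and centred, and if $\sum_\nu EZ_\nu^2\to v\ge0$ and $\sum_\nu EZ_\nu^4\to0$, then $\sum_\nu Z_\nu\xrightarrow{\mathcal D}\mathcal N(0,v)$.

We label the observations by single letters $a,b,c$. Let $G_i$ be the set of labels in the $i$th sample and $G_0$ the set of all labels. The index $l$ runs over $0,\dots,k$, while $i$ runs over $1,\dots,k$. With $t_{i0}=0$,

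$$\sum_j\phi(t_{ij})-n_i\int_0^1\phi\, r_i=\sum_j\int_{t_{i,j-1}}^{t_{ij}}\{\phi(t_{ij})-\phi(t)\}\,n_ir_i(t)\,dt. \tag{3.1}$$

Since $n_ir_i$ has mass one on each of these intervals, the right-hand side is bounded by the variation of $\phi$. As $n_i=N\kappa_i+O(1)$, we obtain

$$\sum_{a\in G_l}\phi(t_a)=N\int_0^1\phi f_l+O(\|\phi\|). \tag{3.2}$$

In particular, an interval of length $\lambda\ge h$ contains $O(N\lambda)$ design points, and

$$\hat f_l(t):=\frac1{Nh}\sum_{a\in G_l}w(t,t_a)=\mu(t)f_l(t)+O(h). \tag{3.3}$$

So $\hat f_l$ is bounded away from zero for large $N$. Note that $\mu=1$ on $[h,1-h]$.

Call a label $a$ *inner* if $t_a\in[2h,1-2h]$; only $O(Nh)$ labels are not inner. Call a function *tame* if it is $O(1)$ and has variation $O(1/h)$. By (2.4), the function $t\mapsto(Nh)^{-1}\sum_{a\in G_l}w(t,t_a)x_a$ is tame whenever the numbers $x_a$ are bounded. Sums and products of tame functions are tame, and so is $1/\hat f_l$.

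Let $S_l$ be the $N\times N$ matrix with entries $w(t_a,t_b)/(Nh\hat f_l(t_a))$ for $a,b\in G_l$ and zero otherwise, and let $W=S_1+\dots+S_k$. Then $NT_N=Y^TAY$, where

$$A=(I-S_0)^T(I-S_0)-(I-W)^T(I-W)=\sum_{i=1}^kH_i-H_0,\qquad H_l=S_l+S_l^T-S_l^TS_l .$$

Write $Y=\mathbf g+e$, where $\mathbf g_a=g_i(t_a)$ and $e_a=\sigma_i(t_a)\varepsilon_a$ for $a\in G_i$. Then

$$NT_N=\mathbf g^TA\mathbf g+2e^TA\mathbf g+e^TAe. \tag{3.4}$$

The following three lemmas use neither $H_0$ nor (B1).

**Lemma 3.1.** *We have $A_{ab}=O(1/(Nh))$, and $A_{ab}=0$ if $|t_a-t_b|>2h$. If $a\in G_i$ is inner and $b\in G_j$, then*

$$A_{ab}=\frac1{Nh}\Big\{q_{ij}(t_a)\,L\Big(\frac{t_a-t_b}h\Big)+O(h)\Big\},\qquad q_{ij}=\frac{1\{i=j\}}{f_i}-\frac1{f_0}.$$

**Proof.** The entries of $S_l$ are $O(1/(Nh))$ and vanish for $|t_a-t_b|>h$, which gives the first sentence.

Now let $a,b\in G_l$, with $a$ inner, and put $x=(t_a-t_b)/h$. For $|t-t_a|\le h$ the weights $w(t,\cdot)$ are unmodified and $\hat f_l(t)=f_l(t_a)+O(h)$. Therefore

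$$Nh\,(S_l+S_l^T)_{ab}=\frac{K(x)+K(-x)}{f_l(t_a)}+O(h),$$

and by (3.2)

$$Nh\,(S_l^TS_l)_{ab}=\frac1{Nh}\sum_{c\in G_l}\frac{K(\frac{t_c-t_a}h)K(\frac{t_c-t_b}h)}{f_l^2(t_a)}+O(h)=\frac{\int K(v)K(v+x)\,dv}{f_l(t_a)}+O(h).$$

Hence $Nh\,(H_l)_{ab}=L(x)/f_l(t_a)+O(h)$. The assertion follows because $(H_l)_{ab}=0$ unless $a,b\in G_l$. $\square$

**Lemma 3.2.** $\sqrt h\,(e^TAe-D_N/h)\xrightarrow{\mathcal D}\mathcal N(0,\beta^2)$.

**Proof.** By Lemma 3.1, the diagonal part $\sum_aA_{aa}e_a^2$ has mean $D_N/h+O(1)$ and variance $O(1/(Nh^2))=o(1)$. It remains to consider

$$Q=\sqrt h\sum_{a\ne b}A_{ab}e_ae_b,\qquad EQ^2=2h\sum_{a\ne b}A_{ab}^2\,Ee_a^2\,Ee_b^2 .$$

For an inner $a\in G_i$, Lemma 3.1, (3.2) and the continuity of $\sigma_j^2$ give

$$Nh\sum_{b\in G_j,\,b\ne a}A_{ab}^2\,Ee_b^2=(q_{ij}^2\sigma_j^2f_j)(t_a)\int L^2+o(1).$$

For the other $O(Nh)$ labels the left-hand side is $O(1)$. Summation over $a$ yields

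$$EQ^2\to2\int L^2\cdot\sum_{i,j=1}^k\int_0^1q_{ij}^2\,\sigma_i^2\sigma_j^2f_if_j=\beta^2 .$$

Cut $[0,1]$ into $m=\lceil h^{-3/4}\rceil$ disjoint intervals of equal length. Let $Z_\nu$ be the part of $Q$ in which $t_a$ and $t_b$ both lie in the $\nu$th interval. The $Z_\nu$ are independent and centred. In each remaining nonzero term, both points lie within $2h$ of the same cut. There are $O(m(Nh)^2)$ such terms, and terms belonging to different pairs $\{a,b\}$ are uncorrelated. Hence

$$E\Big(Q-\sum_\nu Z_\nu\Big)^2=O(hm)=O(h^{1/4}),$$

and consequently $\sum_\nu EZ_\nu^2\to\beta^2$.

Finally expand $Z_\nu^4$. A product $e_{a_1}e_{b_1}\cdots e_{a_4}e_{b_4}$ has mean zero unless each of its labels occurs at least twice, and then it contains at most four distinct labels. This leaves $O((N/m)^4)$ products. Their means are bounded, because $a_s\ne b_s$ prevents a label from occurring more than four times. Thus

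$$\sum_\nu EZ_\nu^4=O\Big(m\cdot\frac{h^2}{(Nh)^4}\cdot\frac{N^4}{m^4}\Big)=O(h^{1/4}),$$

and Lyapunov's theorem applies. $\square$

For $u\in C^{(r)}[0,1]$, the bias of the $l$th smoother is the tame function

$$\delta_l(t)=\delta_l[u](t)=\frac1{Nh\hat f_l(t)}\sum_{a\in G_l}w(t,t_a)\{u(t_a)-u(t)\}.$$

We compare it with the function

$$\xi(t)=\frac{u'(t)}{h\mu(t)}\int_0^1w(t,s)(s-t)\,ds=O(h),$$

which does not depend on $l$.

**Lemma 3.3.** *On $[h,1-h]$,*

$$\delta_l=h^rk_r\,\frac{(uf_l)^{(r)}-uf_l^{(r)}}{f_l}+o(h^r)+O(1/N). \tag{3.5}$$

*On $[0,1]$ we have $\delta_l=\xi+O(h^2)$. Under (B2), $\xi=0$ and $\delta_l=O(h^r+1/N)$ on $[0,1]$.*

**Proof.** The function $s\mapsto w(t,s)\{u(s)-u(t)\}$ has norm $O(h)$, so (3.2) gives

$$\hat f_l(t)\delta_l(t)=\frac1h\int_0^1w(t,s)\{u(s)-u(t)\}f_l(s)\,ds+O(1/N).$$

Expand $\{u(s)-u(t)\}f_l(s)$ around $s=t$. Its value there is $0$, its first derivative is $u'f_l$, and its $r$th derivative is $(uf_l)^{(r)}-uf_l^{(r)}$. The first order expansion shows that the right-hand side is $\mu f_l\xi+O(h^2)$. In the expansion of order $r$, the terms of order below $r$ integrate to zero, by (2.2) on $[h,1-h]$ and by (B2) on $[0,1]$. Division by (3.3) gives the three assertions. $\square$

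### 3.2 Proof of Theorem 2.1: the null hypothesis

Let $\delta_l=\delta_l[g_1]$. Put $\eta=h^r+1/N$ if (B2) holds and $\eta=h^2$ otherwise. In both cases

$$\delta_l=\xi+O(\eta),\qquad h\xi=O(\eta),\qquad Nh^{3/2}\eta^2\to0. \tag{3.6}$$

In view of (3.4) and Lemma 3.2, it suffices to prove

$$\sqrt h\,(\mathbf g^TA\mathbf g-NBh^{2r})\to0\qquad\text{and}\qquad h\sum_a(A\mathbf g)_a^2\to0, \tag{3.7}$$

since the second relation makes the variance of $\sqrt h\,e^TA\mathbf g$ tend to zero.

For $a\in G_i$, the $a$th coordinates of $(I-S_0)\mathbf g$ and $(I-W)\mathbf g$ are $-\delta_0(t_a)$ and $-\delta_i(t_a)$. As $\delta_l$ is tame and $O(h)$, we have $\|\delta_l^2\|=O(1)$. So (3.2) gives

$$\mathbf g^TA\mathbf g=N\int_0^1F+O(1),\qquad F=\sum_if_i(\delta_0^2-\delta_i^2).$$

By (3.5), the integral of $F$ over $[h,1-h]$ equals $Bh^{2r}+o(h^{2r})+O(1/N)$. For the two boundary strips we use the exact identity $\sum_i\hat f_i(\delta_i-\delta_0)=0$. Together with (3.3) and (3.6) it yields

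$$F=-\sum_if_i(\delta_i-\delta_0)^2-2\delta_0\sum_i\Big(f_i-\frac{\hat f_i}\mu\Big)(\delta_i-\delta_0)=O(\eta^2).$$

The strips therefore contribute $O(h\eta^2)$ to the integral, and the first relation in (3.7) follows.

Next, for $a\in G_i$,

$$(A\mathbf g)_a=\delta_i(t_a)-\delta_0(t_a)+J_0(a)-J_i(a),\qquad J_l(a)=\frac1{Nh}\sum_{c\in G_l}w(t_c,t_a)\frac{\delta_l(t_c)}{\hat f_l(t_c)}. \tag{3.8}$$

If $a$ is inner, all four terms are $O(h^r+1/N)$ by (3.5). For arbitrary $a$, apply (3.2) to the tame function $w(\cdot,t_a)\delta_l/\hat f_l$. Since $\delta_lf_l/\hat f_l=\xi/\mu+O(\eta)$, we get

$$J_l(a)=\frac1h\int_0^1w(t,t_a)\frac{\xi(t)}{\mu(t)}\,dt+O\Big(\eta+\frac1{Nh^2}\Big).$$

The integral does not depend on $l$ and cancels in (3.8), so $(A\mathbf g)_a=O(\eta+1/(Nh^2))$. Using this bound for the $O(Nh)$ labels that are not inner, we obtain

$$h\sum_a(A\mathbf g)_a^2=O\Big(Nh^{2r+1}+\frac hN+Nh^2\eta^2+\frac1{Nh^2}\Big)=o(1).$$

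This proves (3.7).

Finally, $D_N$ may be replaced by $D$ if $D_N-D=o(\sqrt h)$. Apply (3.1) to $\phi=\sigma_i^2q_{ii}$. The $i$th sample contributes $O(1/N)$ to $D_N-D$ if $\sigma_i^2$ has bounded variation. It contributes $O(N^{-1/4})$ in the Hölder case, because $t_{ij}-t_{i,j-1}=O(1/N)$. Both bounds are $o(\sqrt h)$ by (2.3). $\square$

### 3.3 Proof of Theorem 2.1: fixed alternatives

Put $\bar g=\sum_if_ig_i/f_0\in C^{(r)}[0,1]$ and $d_i=g_i-\bar g=\sum_{j\ne i}(g_i-g_j)f_j/f_0$. Let $\mathbf d_a=d_i(t_a)$ for $a\in G_i$. Then

$$\sum_if_id_i=0,\qquad M^2=\sum_i\int_0^1d_i^2f_i,\qquad \gamma^2=4\sum_i\int_0^1d_i^2\sigma_i^2f_i .$$

By the first identity and (3.2),

$$\sum_a\mathbf d_a\,\phi(t_a)=O(\|\phi\|). \tag{3.9}$$

Consider the tame function $\psi=E\hat g-\bar g$. Taking $\phi=w(t,\cdot)$ in (3.9) shows that $\psi=\delta_0[\bar g]+O(1/(Nh))$. For $a\in G_i$, the $a$th coordinates of $(I-S_0)\mathbf g$ and $(I-W)\mathbf g$ are $\mathbf d_a-\psi(t_a)$ and $-\delta_i[g_i](t_a)$. Hence

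$$\mathbf g^TA\mathbf g=\sum_a\mathbf d_a^2-2\sum_a\mathbf d_a\psi(t_a)+\sum_a\psi^2(t_a)-\sum_i\sum_{a\in G_i}\delta_i[g_i]^2(t_a).$$

The first sum is $NM^2+O(1)$ by (3.2), and the second is $O(1/h)$ by (3.9). By Lemma 3.3 the last two are $O(Nh^{2r}+1)$ under (B2), and $O(Nh^{2r}+1+Nh^3)$ under (B1). All these remainders are $o(\sqrt N)$, so

$$\mathbf g^TA\mathbf g=NM^2+o(\sqrt N).$$

The functions $\psi$ and $\delta_i[g_i]$ are $O(h)$, and the absolute column sums of the matrices $S_l$ are bounded. Using (3.9) with the tame function $\phi=w(\cdot,t_a)/\hat f_0$, we find

$$(A\mathbf g)_a=\mathbf d_a-(S_0^T\mathbf d)_a+O(h)=\mathbf d_a+O\Big(\frac1{Nh^2}+h\Big)=\mathbf d_a+o(1).$$

Lemma 3.2 gives $e^TAe=O_p(1/h)=o_p(\sqrt N)$. Thus (3.4) reduces to

$$\sqrt N\,(T_N-M^2)=\frac2{\sqrt N}\sum_a\mathbf d_ae_a+o_p(1).$$

The summands are independent and centred. Their variances add up to $\gamma^2+o(1)$ and their fourth moments to $O(1/N)$, so Lyapunov's theorem completes the proof. $\square$

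### 3.4 Some comments on the assumptions

This subsection verifies Remark 2.3 and is not part of the proof of the theorem. In (b) and (c) we take $k=2$, $n_1=n_2=n$, standard normal errors and unmodified weights.

**(a) Symmetry.** Let $1-z$ be the Fourier transform of $K$. The transforms of $2K-K*K$ and $L$ are $1-z^2$ and $1-|z|^2$. Since $|1-z^2|^2-(1-|z|^2)^2=4(\operatorname{Im}z)^2$, Parseval's identity gives

$$\int(2K-K*K)^2-\int L^2=\int\{K(x)-K(-x)\}^2\,dx .$$

**(b) Continuous variance functions.** Take the Epanechnikov kernel, for which $r=2$ and $L(0)=9/10$. Let $r_1=r_2=1$, $g_1=g_2=0$ and

$$\sigma_1^2(t)=\sigma_2^2(t)=2+\sum_{\nu\ge1}\nu^{-2}\cos(2\pi2^\nu t).$$

This function is positive and continuous. For $n=2^p$ we have $D_N-D=L(0)\sum_{\nu\ge p}\nu^{-2}\ge L(0)/p$. Hence $(D_N-D)/\sqrt h\to\infty$ along these sample sizes. By Theorem 2.1(i), the statistic centred with $D$ tends to infinity in probability along them.

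**(c) The boundary.** Let $K$ be of order $r\ge3$ and satisfy (2.4). An example with $r=4$ is $K(x)=\frac{15}{32}(1-x^2)(3-7x^2)$ on $[-1,1]$. Take $\sigma_1=\sigma_2=1$ and $h=N^{-2/(4r+1)}$, so that $Nh^6\to\infty$.

For $u(t)=t$, the function $\xi$ vanishes on $[h,1-h]$. For $0\le x\le1$,

$$\xi(hx)=-h\,\frac{\int_{-1}^xvK(v)\,dv}{\int_{-1}^xK(v)\,dv},\qquad \xi(1-hx)=-h\,\frac{\int_{-x}^1vK(v)\,dv}{\int_{-x}^1K(v)\,dv}.$$

The two numerators cannot both vanish identically, so $\int\xi^2=c_Kh^3$ with a constant $c_K>0$.

*Part (ii) fails.* Let $r_1=r_2=1$ and $g_1=-g_2=u$. Then $S_0\mathbf g=0$, and (3.2) and Lemma 3.3 give $\mathbf g^TA\mathbf g=NM^2-c_KNh^3(1+o(1))$. The other two terms in (3.4) are $O_p(\sqrt N)$. Hence $\sqrt N(T_N-M^2)\to-\infty$ in probability.

*Part (i) fails.* Let $r_{1,2}(t)=1\pm(t-\frac12)$ and $g_1=g_2=u$, so that $f_0=1$ and $f_1'=1/2$. By (3.2),

$$\hat f_1/\hat f_0=f_1+\xi/2+O(1/(Nh)).$$

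Let $\chi$ be the indicator vector of $G_1$. Since $W\chi=\chi$, (3.2) and Lemma 3.3 give

$$\chi^TA\mathbf g=\sum_a\Big(\frac{\hat f_1}{\hat f_0}(t_a)-\chi_a\Big)\delta_0(t_a)=N\int_0^1\Big(\frac{\hat f_1}{\hat f_0}-f_1\Big)\delta_0+O\Big(\frac1h\Big)=\frac{c_K}2Nh^3(1+o(1)).$$

The leading term in (3.5) vanishes here, so by (3.8) the inner labels contribute only $o(Nh^3)$ to $\chi^TA\mathbf g$. The Cauchy–Schwarz inequality for the other $O(Nh)$ labels shows that $\sum_a(A\mathbf g)_a^2$ is at least a positive multiple of $Nh^5$.

Therefore $\sqrt h\,e^TA\mathbf g$ is normal with variance tending to infinity. By (3.4) and Lemma 3.2, the sequence $N\sqrt h\,(T_N-c_N)$ is not tight for any choice of constants $c_N$.
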